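\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{Three Cops Can Need Exponential Time on Planar Graphs\\ When Moves Are Simultaneous}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{concurrent cops and robber} game (CCCR) both players move at the same time. Konstantinidis and Kehagias showed that this does not change the cop number, so three cops capture with probability one on every connected planar graph. We ask how many cops are needed to capture in \emph{polynomial expected time}. For connected graphs on $n$ vertices we prove the following.

\begin{enumerate}
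\item There are bipartite planar graphs of bounded degree on which three cops need $2^{\Omega(n)}$ expected rounds, whatever their strategy. This is tight: $2^{O(n)}$ expected rounds suffice on every planar graph.

\item Six cops capture in $O(n^{2})$ expected rounds on every planar graph.

\item If every edge of a fixed graph $H$ is replaced by a path of length $s$, then $c(H)+1$ cops capture in $O(s)$ expected rounds, with a constant depending on $H$. In particular, four cops need only $O(n)$ expected rounds on the graphs of item 1.
\end{enumerate}

\noindent Together with a theorem of Bradshaw and Hosseini, this shows that polynomial expected time on bipartite planar graphs takes exactly four cops. For the class of all planar graphs the number is four, five or six; we do not decide which.
\end{abstract}

\section{Introduction\label{sec01}}

In the classical, turn-based cops and robber game (TBCR) the cops see the robber's move before they answer it. In the concurrent game (CCCR) of Konstantinidis and Kehagias \cite{KK} they do not. Those authors proved that the number of cops needed to capture with probability one is nevertheless the classical cop number $c(G)$. Their cops follow a TBCR strategy and guess each robber move, so the resulting bound on the expected capture time is exponential. This leaves open whether the classical theorems on the cop number have efficient concurrent versions.

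We study this question for the best known of these theorems, due to Aigner and Fromme \cite{AF}: three cops win on every connected planar graph. In TBCR they even win within $2n$ rounds, where $n$ is the number of vertices \cite{PT}. Our main result is that the theorem has no efficient concurrent version. On some planar graphs the robber can resist three simultaneously moving cops for $2^{\Omega(n)}$ expected rounds. On the same graphs a fourth cop reduces the time to $O(n)$.

Section \ref{sec02} recalls the game and defines the \emph{efficient cop number} of a class of graphs. Section \ref{sec03} proves the lower bound for three cops. Section \ref{sec04} proves upper bounds for planar graphs and for subdivided graphs, and draws the conclusions about efficient cop numbers. Earlier work, including the sources of several ideas used here, is discussed in Section \ref{sec05}. Section \ref{sec06} lists open questions.

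\section{Preliminaries\label{sec02}}

Games are played on finite, simple, undirected and connected graphs. We write $d(u,v)$ for distance and $N[u]$ for the closed neighborhood of $u$.

\subsection{Rules of the Game}

The game with $k$ cops on $G=(V,E)$ has the following rules \cite{KK}.

\begin{enumerate}
\item The cops start at given vertices $x_{0}^{1},\dots,x_{0}^{k}$ and the robber at a given vertex $y_{0}$.

\item In round $t\geq1$, cop $i$ moves to a vertex $x_{t}^{i}\in N[x_{t-1}^{i}]$. At the same time the robber moves to a vertex $y_{t}\in N[y_{t-1}]$.

\item Both players know all earlier positions and may randomize privately. Given the past, their moves in a round are therefore independent.

\item The robber is \emph{captured} when he shares a vertex with a cop, or when he and a cop exchange vertices along an edge (capture \emph{en passant}).
\end{enumerate}

\noindent The robber maximizes the expected number of rounds until capture, and the cops minimize it. This game has a value in $[0,\infty]$ \cite{KK}. Our bounds on the value all come from explicit strategies.

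\subsection{Terminology and Notation}

\begin{definition}
The \emph{$k$-cop capture time} $CT_{k}(G)$ is the maximum, over all initial positions, of the value of the game with $k$ cops on $G$.
\end{definition}

\noindent Additional cops never hurt, so $CT_{k+1}(G)\leq CT_{k}(G)$. By \cite{KK}, $CT_{k}(G)$ is finite exactly when $k\geq c(G)$.

\begin{definition}
The \emph{efficient cop number} of a class of graphs is the least $k$ for which there is a polynomial $p$ with $CT_{k}(G)\leq p(|V(G)|)$ for every $G$ in the class.
\end{definition}

\begin{definition}
For a graph $H$ and an integer $s\geq1$, the graph $H^{(s)}$ is obtained by replacing every edge of $H$ by a path of length $s$. The vertices of $H$ are its \emph{branch vertices}.
\end{definition}

\begin{remark}
\label{rem:restart}\normalfont Suppose that from every position $k$ cops can capture within $N$ rounds with probability at least $\varepsilon$, against every robber strategy. Repeating the attempt gives $CT_{k}(G)\leq N/\varepsilon$.
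\end{remark}

\section{A Lower Bound on Capture Time\label{sec03}}

We construct a planar network of junctions joined by pairs of long parallel lanes. Three cops can block all the routes out of a junction, but only if two of them stay far away. When the third comes close, the robber steps into the lane parallel to his. That cop must then be exactly level with the robber, or he loses the race to one end of the lane. This is easy in TBCR. In CCCR, against a robber who shuffles at random, it takes a correct guess in every round.

\subsection{Construction of the Graphs}

We first define a planar graph $W$ with integer edge lengths. A \emph{corner} is a pair $(v,T)$, where $T$ is a face of the icosahedron and $v$ is a vertex of $T$. There are 60 corners. Two corners are adjacent if they have the same face, or if they have the same vertex and their faces share an edge. This is the graph of the rhombicosidodecahedron. It has a triangle for each face of the icosahedron and a pentagon for each vertex. It also has a square $\{u,v\}\times\{T,T'\}$ for each edge $uv$ with incident faces $T,T'$. We complete the construction as follows.

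\begin{enumerate}
\item The 120 edges between corners have length 5.

\item Inside each of the 30 squares we add a \emph{center}, joined to the four corners by edges of length 3.

\item Inside each of the 12 pentagons we add a \emph{cap}, joined to the five corners by edges of length 4.
\end{enumerate}

\noindent Thus $W$ has 102 vertices and 300 edges, of total length 1200.

The 72 corners and caps are called \emph{hubs}. Each hub $y$ has a set $Z(y)$ of hubs, called its \emph{targets}. The targets of a cap are its five neighbors. A corner has seven targets: the four adjacent corners, the opposite corner in each of its two squares, and its cap (Figure \ref{fig01}).

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[scale=1.15,hub/.style={circle,draw,fill=white,inner sep=0pt,minimum size=17pt}]
\node[hub] (y) at (0,0) {$y$};
\node[hub] (a) at (-1,-1.4) {$a$};
\node[hub] (A) at (1,-1.4) {$a'$};
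\node[hub] (b) at (-1.5,0.9) {$b$};
\node[hub] (B) at (1.5,0.9) {$b'$};
\node[hub] (w) at (-2.5,-0.5) {$w$};
\node[hub] (W) at (2.5,-0.5) {$w'$};
\node[hub] (p) at (0,1.9) {$p$};
\node[circle,fill,inner sep=1.5pt] (f) at (-1.25,-0.25) {};
\node[circle,fill,inner sep=1.5pt] (F) at (1.25,-0.25) {};
\draw (y)--(a)--(w)--(b)--(y)--(A)--(W)--(B)--(y) (a)--(A);
\draw[dashed] (y)--(f)--(w) (a)--(f)--(b) (y)--(F)--(W) (A)--(F)--(B);
\draw[dotted,thick] (b)--(p)--(B) (p)--(y);
\end{tikzpicture}
\end{center}
\caption{A corner $y$ and its seven targets. Solid, dotted and dashed edges have lengths 5, 4 and 3.}
\label{fig01}
\end{figure}

\begin{lemma}
\label{lem:W}For every hub $y$ the following hold.

\begin{enumerate}
\item Each target of $y$ is joined to $y$ by a unique shortest path in $W$. Taking the first edge of this path gives a bijection from $Z(y)$ to the edges at $y$.

\item The targets can be arranged in a cyclic list in which any two consecutive targets $z,z'$ satisfy
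\begin{equation}
d_{W-y}(z,z')\geq d_{W}(y,z)+d_{W}(y,z')+1.\label{eq:sep}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
A path with two or more edges has length at least 6, so every edge is the unique shortest path between its ends. Opposite corners of a square are not adjacent and lie on no other common square. Hence their unique shortest path goes through the center and has length 6. This proves part 1.

For part 2, call two corners \emph{close} if they lie on a common square. If $(v,T)$ and $(v',T')$ are close, then $v,v'\in T\cap T'$, and $T,T'$ are equal or share an edge. A path between two corners splits at its corners into \emph{hops}. A hop is an edge (length 5), a passage through a center (length 6), or a passage through a cap (length 8). The first two kinds join close corners. The third joins corners with the same first entry.

Suppose $y$ is a cap, with corners $c_{0},\dots,c_{4}$ around its pentagon. Use the list $c_{0},c_{2},c_{4},c_{1},c_{3}$. Consecutive members are not close, so a path between them in $W-y$ has at least two hops. Its length is at least $10>4+4$.

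Suppose $y$ is a corner. Label the icosahedron so that $y=(1,123)$ and the faces around vertex 1 are $123,134,145,156,126$. The targets are the cap $p$ of $y$ and the corners
\[
\begin{array}{lll}
a=(2,123), & b=(1,126), & w=(2,126),\\
a'=(3,123), & b'=(1,134), & w'=(3,134).
\end{array}
\]
Use the list $a,p,a',b,w',w,b'$. A reflection of the icosahedron fixes $y$ and exchanges primed and unprimed letters, so four pairs remain to be checked.

\begin{itemize}
\item For $(a,p)$ we need length at least 10. A path from $a$ to $p$ in $W-y$ ends with an edge of length 4 from a corner $(1,T)\neq y$. No such corner is adjacent to $a$, so the rest of the path has length at least 6.

\item For $(a,b')$ we need length at least 11. These corners have different first entries and are not close, since $2\notin134$. So there are at least two hops, and length 10 would mean two edges. Each edge changes one entry of a corner. The middle vertex would be $(1,123)=y$ or $(2,134)$, and the latter is not a corner.

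\item For $(w,b')$ and $(w,w')$ it suffices to show length at least 13. For the same reason as above, there are at least two hops. A path of length at most 12 would have exactly two, neither through a cap. Its middle corner $(v,T)$ would then be close to both ends. This gives $v\in126\cap134=\{1\}$ and $2\in T$, so $T$ is $123$ or $126$. The face $126$ shares no edge with $134$. Hence $(v,T)=y$, which is excluded.
\end{itemize}

\noindent This proves (\ref{eq:sep}) in all cases.
\end{proof}

\begin{definition}
The graph $G_{s}$ is obtained from $W$ by replacing each edge of length $\ell$ by two paths of length $s\ell$ with the same ends and new interior vertices. These two paths are the \emph{lanes} of the edge.
\end{definition}

\noindent The graph $G_{s}$ is planar and has maximum degree 14. Its number of vertices is
\[
102+2(1200s-300)=2400s-498.
\]
It is bipartite when $s$ is even, since all lanes then have even length. Distances between vertices of $W$ are multiplied by $s$, and this remains true after a hub is deleted from both graphs.

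\subsection{The Robber's Strategy}

From now until the end of this section, $d$ is distance in $G_{s}$.

\begin{lemma}
\label{lem:race}Suppose the robber is strictly closer to a vertex $z$ than every cop. If he follows a shortest path to $z$, he arrives uncaptured.
\end{lemma}

\begin{proof}
In each round his distance to $z$ falls by one, and a cop's distance falls by at most one. So he stays strictly closer than every cop. In particular he never shares a vertex with a cop and never steps to a vertex that a cop occupied at the start of the round.
\end{proof}

\medskip We say that such a robber \emph{runs} to $z$. Given a hub $y$, we say that a vertex $x$, or a cop standing on it, \emph{covers} the target $z\in Z(y)$ if $d(x,z)\leq d(y,z)$.

\begin{lemma}
\label{lem:cover}Let $y$ be a hub with $2q+1$ targets, so that $q\in\{2,3\}$.

\begin{enumerate}
\item If $0<d(x,y)<s$, then $x$ lies on a lane of an edge at $y$. It covers no target other than the one corresponding to this edge in Lemma \ref{lem:W}.

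\item Every vertex $x\neq y$ covers at most $q$ targets.

\item Suppose two vertices, both different from $y$, together cover all targets other than $z$. Then each of them, say $x$, satisfies
\[
d(x,y)\geq s\quad\text{and}\quad d(x,z)\geq d(y,z)+s.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, let $r=d(x,y)$. Lanes have length at least $3s$, so $x$ is $r$ steps from $y$ along a lane of some edge $yu$, of length $\ell$ in $W$. Suppose $x$ covers $z$. A shortest path from $x$ to $z$ cannot pass through $y$, so it passes through $u$. Hence
\[
s\ell-r+s\,d_{W}(u,z)\leq s\,d_{W}(y,z).
\]
Since $r<s$ and all lengths are integers, $\ell+d_{W}(u,z)\leq d_{W}(y,z)$. So $yu$ is the first edge of the shortest path from $y$ to $z$.

Next we show that, for consecutive targets $z,z'$ in the list of Lemma \ref{lem:W},
\begin{equation}
\text{if }d(x,y)\geq s\text{ and }x\text{ covers }z'\text{, then }d(x,z)\geq d(y,z)+s.\label{eq:margin}
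\end{equation}
Suppose instead that $d(x,z)<d(y,z)+s$. Then shortest paths from $x$ to $z$ and to $z'$ both avoid $y$. Together they form a walk from $z$ to $z'$ in $G_{s}-y$ of length less than $d(y,z)+d(y,z')+s$. This contradicts (\ref{eq:sep}).

By (\ref{eq:margin}), a vertex at distance at least $s$ from $y$ covers no two consecutive targets. Any $q+1$ members of a cyclic list of length $2q+1$ include two consecutive ones. Together with part 1, this proves part 2.

In part 3, the two vertices cover $2q$ targets other than $z$. So each vertex $x$ of the two covers exactly $q\geq2$ targets, and $z$ is not among them. Part 1 gives $d(x,y)\geq s$. No two of these $q$ targets are consecutive, so one of them is consecutive to $z$. Now apply (\ref{eq:margin}).
\end{proof}

\medskip Call a position \emph{good} if the robber stands on a hub and has not been captured.

\begin{lemma}
\label{lem:episode}Let $s\geq5$. From every good position the robber has a strategy against three cops which, with probability at least $1-2^{4-s}$, reaches a good position again after one or more rounds.
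\end{lemma}

\begin{proof}
Let the robber be at the hub $y$ at time 0. If some target is covered by no cop, he runs to it. Otherwise, if no cop is adjacent to $y$, he stays at $y$ for one round. In both cases he succeeds with certainty.

In the remaining case every target is covered and some cop, the \emph{near cop}, is adjacent to $y$. Let $z$ be the target corresponding to the edge on whose lane this cop stands. By part 1 of Lemma \ref{lem:cover}, the other two cops cover all targets other than $z$. By part 3, at every time $t$ the position $x$ of either of these two cops satisfies
\begin{equation}
d(x,y)\geq s-t,\qquad d(x,z)\geq d(y,z)+s-t.\label{eq:far}
\end{equation}

Let $y,u_{1},u_{2},\dots$ be the other lane of the same edge. It begins a shortest path to $z$, so for $i\in\{1,2\}$ we have
\[
d(u_{i},y)=i,\qquad d(u_{i},z)=d(y,z)-i.
\]
In the first round the robber steps to $u_{1}$, which no cop occupies or can reach in that round. Now suppose that at a time $t$ with $1\leq t\leq s-3$ he is at $u_{i}$, where $i\in\{1,2\}$, and the near cop is at $\xi$. There are three possibilities.

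\begin{enumerate}
\item $d(\xi,z)>d(u_{i},z)$. By (\ref{eq:far}) the robber is strictly closer to $z$ than every cop. He runs to $z$.

\item $d(\xi,z)<d(u_{i},z)$. Then $d(\xi,y)\geq d(y,z)-d(\xi,z)>i$. By (\ref{eq:far}) the other cops are at distance at least 3 from $y$. He runs to $y$.

\item $d(\xi,z)=d(u_{i},z)$. We call this a \emph{tie}. If $t\leq s-4$, the robber moves to $u_{1}$ or $u_{2}$ with probability $1/2$ each; one of these choices is to stay put.
\end{enumerate}

The random move is safe. There has been a tie at each of the times $1,\dots,t$, so the near cop has never been at $y$. He has not had time to reach the far end of his lane either. He is therefore still in its interior and cannot reach $u_{1}$ or $u_{2}$ in one move. By (\ref{eq:far}) the other cops are at distance at least 4 from $y$, so they cannot reach these vertices either.

The near cop's next position is independent of the robber's coin, and $d(u_{1},z)\neq d(u_{2},z)$. So, whatever the past, a tie is followed by another tie with probability at most $1/2$. The strategy fails only if there is a tie at every one of the times $1,\dots,s-3$. This has probability at most $2^{-(s-4)}$.
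\end{proof}

\medskip We can now state and prove the main theorem.

\begin{theorem}
\label{thm:lower}For $s\geq5$, the planar graph $G_{s}$ has $n=2400s-498$ vertices, maximum degree 14 and cop number 3. It is bipartite for even $s$. Wherever three cops start, a robber who starts on any unoccupied hub has a strategy with the following properties, against every cop strategy.

\begin{enumerate}
\item He is captured within $t$ rounds with probability at most $t\,2^{4-s}$.

\item The expected capture time is at least $2^{s-4}$.
\end{enumerate}

\noindent In particular, $CT_{3}(G_{s})\geq2^{n/2400-4}$.
\end{theorem}

\begin{proof}
The robber applies Lemma \ref{lem:episode} repeatedly and cannot be captured before an application fails. Each application lasts at least one round and, given the past, fails with probability at most $2^{4-s}$. At most $t$ applications begin in the first $t$ rounds, which gives part 1. The expected number of applications begun is at least $2^{s-4}$, which gives part 2.

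We have $c(G_{s})\leq3$ by \cite{AF}. By part 2 of Lemma \ref{lem:cover}, two cops always leave a target uncovered. So the robber evades two cops forever in CCCR, and $c(G_{s})\geq3$ by \cite{KK}. The remaining properties were noted after the definition of $G_{s}$.
\end{proof}

\section{Upper Bounds on Capture Time\label{sec04}}

\subsection{Planar Graphs}

We adapt the path-guarding strategy of \cite{AF}, keeping track of its duration. Fix a plane drawing of $G$, and let $n=|V|$.

Call a vertex set connected if it induces a connected subgraph. Contracting a spanning tree of a connected set $X$ gives a cyclic order on the set $\delta(X)$ of edges leaving $X$. We use the following form of the Jordan curve theorem.

\begin{quote}
$(\ast)$ Let $X,A,B$ be disjoint connected sets. Then $\delta(X)$ has no four edges which, in cyclic order, lead to $A,B,A,B$.
\end{quote}

\noindent Indeed, after the contraction such edges would give two cycles which cross at $X$ and meet nowhere else.

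A \emph{territory} is a set $R$ such that $R$ and $V\setminus R$ are both nonempty and connected. Contracting both sets leaves two vertices joined by parallel edges. So the cyclic orders of $\delta(R)$ around $R$ and around $V\setminus R$ are reverses of each other.

\begin{lemma}
\label{lem:planar}Let $R$ be a territory, and let $\delta(R)$ be partitioned into cyclic intervals $I\neq\emptyset$ and $J$, where $J$ may be empty. Let $S$ be a path in $G[R]$ which joins the ends in $R$ of the first and last edges of $I$. Then every component $R'$ of $G[R]-S$ is a territory. The edges from $R'$ to $S$ form a nonempty interval of $\delta(R')$. The other edges of $\delta(R')$ lie all in $I$ or all in $J$.
\end{lemma}

\begin{proof}
The path $S$ is attached to $V\setminus R$, and every component of $G[R]-S$ is attached to $S$. So $V\setminus R'$ is connected and $R'$ has an edge to $S$. These edges form an interval by $(\ast)$ with $X=R'$, $A=S$ and $B=V\setminus R$.

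Suppose $\delta(R')$ contains $e\in I$ and $f\in J$. The first and last edges of $I$ end on $S$, so $e$ lies strictly between them. These four edges contradict $(\ast)$ with $X=V\setminus R$, $A=S$ and $B=R'$.
\end{proof}

\medskip The cops will be divided into three \emph{teams}. Let $S=(v_{0},\dots,v_{m})$ be a shortest path in a connected induced subgraph $G[R]$, and write $|S|=m+1$. A \emph{guarding rule} tells a team which has arrived at $v_{0}$ how to move along $S$ while the robber stays in $R$. After at most $|S|$ rounds the team is declared \emph{ready}. A \emph{hit} is a round at the end of which the robber is on a path whose team was ready at the start of that round. The rules will be given later; they will be chosen so that a hit can be turned into a capture.

\begin{lemma}
\label{lem:schedule}From every position on a planar graph, three teams with a guarding rule can force a hit or a capture within $9n$ rounds.
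\end{lemma}

\begin{proof}
We describe the play up to the first hit or capture. All cops gather at a vertex $o$. Put $R_{0}=V$ and $S_{0}=(o)$. One team guards $S_{0}$. One round after it is ready, the robber is in a component $R_{1}$ of $G-o$.

At the start of stage $i\geq1$ the following hold.

\begin{itemize}
\item The robber is in a territory $R_{i}$, and $\delta(R_{i})$ is partitioned into intervals $I_{i}\neq\emptyset$ and $J_{i}$.

\item The edges of $I_{i}$ lead to $S_{i-1}$, and the edges of $J_{i}$, if any, lead to a single earlier path.

\item Each of these one or two paths is guarded by a ready team.
\end{itemize}

\noindent This is true for $i=1$, with $J_{1}=\emptyset$. It implies that the robber cannot leave $R_{i}$ without a hit.

Let $S_{i}$ be a shortest path in $G[R_{i}]$ between the ends of the first and last edges of $I_{i}$. A free team walks to the first vertex of $S_{i}$ and applies the guarding rule with $R=R_{i}$. One round after it is ready, the robber is in a component $R_{i+1}$ of $G[R_{i}]-S_{i}$. By Lemma \ref{lem:planar}, at most one of the older paths has an edge to $R_{i+1}$. We release the teams whose paths have no such edge, and the three conditions hold for stage $i+1$. The territories shrink strictly, so a hit or capture eventually occurs.

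It remains to count rounds. The paths $S_{0},S_{1},\dots$ are disjoint, and each has an edge to its predecessor. A team waiting on $S_{j}$ can therefore reach $S_{i}$ in at most $|S_{j}|+\dots+|S_{i}|$ rounds. Each team visits paths in increasing order of index, so its trips take at most $2n$ rounds in all. Gathering takes at most $n$ rounds. The remaining parts of the stages take at most $\sum_{i}(|S_{i}|+1)\leq2n$ rounds. The total is at most $n+3\cdot2n+2n=9n$.
\end{proof}

\begin{theorem}
\label{thm:planar}For every connected planar graph $G$ on $n$ vertices,
\[
CT_{3}(G)\leq9n\cdot27^{9n}\qquad\text{and}\qquad CT_{6}(G)\leq243n^{2}.
\]
\end{theorem}

\begin{proof}
For a shortest path $S=(v_{0},\dots,v_{m})$ in $G[R]$, define the \emph{shadow} of $y\in R$ by
\[
\sigma(y)=\min\{d_{G[R]}(v_{0},y),\,m\}.
\]
It changes by at most one when the robber moves within $R$, and $\sigma(v_{j})=j$. We read $v_{j}$ as $v_{0}$ if $j<0$ and as $v_{m}$ if $j>m$.

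\medskip\noindent\textbf{Part 1: three cops.} Each team is a single cop. Suppose first that he knows the robber's next move. He stands on $v_{q_{t}}$, starts with index 0, and uses the rule
\[
q_{t+1}=\min\{q_{t}+1,\ \sigma(y_{t+1})\}.
\]
We always have $q_{t}\leq\sigma(y_{t})$, so $|q_{t+1}-q_{t}|\leq1$ and the move is legal. The index grows by one per round until $q_{t}=\sigma(y_{t})$. This happens within $m$ rounds, and equality then persists. From that time the cop is ready, and every hit is a capture.

In the real game, each cop who is applying the rule chooses uniformly among the indices $q_{t}-1,q_{t},q_{t}+1$. Whatever the robber does, all cops agree with the rule in a given round with probability at least $1/27$. They abandon the attempt after a disagreement. By Lemma \ref{lem:schedule}, they capture within $9n$ rounds with probability at least $27^{-9n}$. Now apply Remark \ref{rem:restart}.

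\medskip\noindent\textbf{Part 2: six cops.} Each team is a pair of cops, standing on $v_{q_{t}-1}$ and $v_{q_{t}+1}$. They start with index $-1$, which puts both on $v_{0}$, and use the rule
\[
q_{t+1}=\min\{q_{t}+1,\ \sigma(y_{t})\}.
\]
This rule needs no advance knowledge. As in Part 1, the moves are legal, and after at most $m+1$ rounds $q_{t}=\sigma(y_{t-1})$ holds permanently. From that time the pair is ready.

Suppose round $t+1$ is a hit, with $y_{t+1}=v_{j}$. Then
\[
|j-q_{t}|=|\sigma(y_{t+1})-\sigma(y_{t-1})|\leq2.
\]
So at time $t$ one cop of the pair is on $v_{j}$ or next to it on $S$.

The cops privately choose $\tau$ uniformly from $\{1,\dots,9n\}$. Before round $\tau$ they follow the deterministic plan of Lemma \ref{lem:schedule}. In round $\tau$, each cop who is applying the guarding rule instead steps back along his path, stays, or steps forward, with probability $1/3$ each. The other cops follow the plan.

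Fix the robber's strategy and the outcomes of his random choices. Let $\tau^{\ast}\leq9n$ be the round of the first hit or capture against the unmodified plan. With probability $1/(9n)$ we have $\tau=\tau^{\ast}$. In that case the robber has seen no deviation, so he makes the same move in round $\tau$ as against the plan. Some cop then captures him with probability at least $1/3$. An attempt of $9n$ rounds thus succeeds with probability at least $1/(27n)$, and Remark \ref{rem:restart} completes the proof.
\end{proof}

\subsection{Subdivided Graphs}

The robber of Section \ref{sec03} relies on shuffling inside a long lane. In a subdivision of any fixed graph, planar or not, one additional cop can prevent this.

\begin{theorem}
\label{thm:sub}For every connected graph $H$ there is a constant $C_{H}$ such that
\[
CT_{c(H)+1}(H^{(s)})\leq C_{H}\,s\qquad\text{for all }s\geq1.
\]
\end{theorem}

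\begin{proof}
Let $k=c(H)$ and $h=|V(H)|$. Since $k$ cops win TBCR on $H$ from every position, there are a number $T$ and a rule $\varphi$ with the following property. For every cop position $X_{0}$ and every robber walk $u_{1},u_{2},\dots$ in $H$, the replies $X_{i}=\varphi(X_{i-1},u_{i})$ are legal, and $u_{i}\in X_{i}$ for some $i\leq T$.

Suppose that in $H^{(s)}$ the robber is at a branch vertex $u_{0}$ while $k$ cops are at branch vertices $X_{0}$. Let $u_{1},u_{2},\dots$ be the branch vertices he visits next, omitting consecutive repetitions. We define a \emph{mirror position} of the $k$ cops. Let $u_{i-1}$ be the last branch vertex visited, and let the robber be $r$ steps from it on the way to a neighboring branch vertex $u$. Each cop is then $r$ steps along the path from his vertex in $X_{i-1}$ to his vertex in $\varphi(X_{i-1},u)$; he stays put if these coincide. Each robber move changes the mirror position by a legal cop move. By the time the robber reaches $u_{T}$, the mirror position has at some moment contained the robber's vertex.

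\medskip\noindent\textbf{Part 1: getting next to the robber.} First $k$ cops move to branch vertices, which takes at most $s$ rounds. They wait until the robber is at a branch vertex, and then reproduce the mirror positions with a delay of one round.

Meanwhile the extra cop chases the robber. Lift these two to the universal covering tree of $H^{(s)}$, at distance $D\leq hs$ from each other, and root the tree at the cop's starting point. In each round the cop steps towards the robber's current lift. Unless he is captured, directly or en passant, the robber remains a proper descendant of the cop. After $t$ rounds the cop has depth $t$, so the robber's lift is at distance at least $t-D$ from its starting point.

Hence within $D+(T+1)s$ rounds of the chase the robber is captured or reaches $u_{T}$. At most one round later, some cop stands on the vertex that the robber occupied in the previous round. Call this cop the \emph{tail}.

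\medskip\noindent\textbf{Part 2: guessing at branch vertices only.} From now on the tail always moves to the robber's current vertex. The robber is captured if he stops or reverses. So, while he survives, he passes from one branch vertex to the next in exactly $s$ rounds.

The other $k$ cops move to branch vertices and wait until the robber is at one. This takes at most $2s$ rounds. Each time he is at a branch vertex, they guess his next branch vertex $u$ uniformly among the neighbors in $H$. They spend the next $s$ rounds moving from their position $X$ to $\varphi(X,u)$. Whatever the past, $T$ consecutive guesses are all correct with probability at least $h^{-T}$, and then the robber is captured. The expected duration of Part 2 is therefore at most $2s+Th^{T}s$.
\end{proof}

\begin{remark}
\normalfont Since $c(H)\leq c(H^{(s)})$ \cite[Corollary 10]{JKT}, Theorem \ref{thm:sub} uses at most one cop more than the cop number of $H^{(s)}$. That cop cannot be spared in general. Indeed $G_{s}=G_{1}^{(s)}$ and $c(G_{1})\leq3$, so on the $n$-vertex graph $G_{s}$ we have
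\[
CT_{3}(G_{s})=2^{\Theta(n)}\qquad\text{and}\qquad CT_{4}(G_{s})=O(n).
\]
\end{remark}

\subsection{Efficient Cop Numbers}

We use a theorem of Bradshaw and Hosseini \cite{BH}, in the form given in \cite[Corollary 4.2]{CDK}. It concerns the game in which the cops choose their starting vertices and, in every round, the robber learns their move before choosing his own. Capture is as in CCCR. The theorem states that four cops win this game on every connected bipartite planar graph, and seven cops on every connected planar graph.

\begin{theorem}
\label{thm:main}The following hold for connected graphs.

\begin{enumerate}
\item The maximum of $CT_{3}(G)$ over planar graphs with at most $n$ vertices is $2^{\Theta(n)}$. The same is true for bipartite planar graphs of maximum degree at most 14.

\item The efficient cop number of bipartite planar graphs is exactly 4.

\item The efficient cop number of planar graphs is at least 4 and at most 6.
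\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1 and 3, and the lower bound in part 2, follow from Theorem \ref{thm:lower} with even $s$ and Theorem \ref{thm:planar}.

For the upper bound in part 2, four cops walk to their preferred starting vertices and play as in the theorem just quoted. That game is finite and has perfect information. So they can win without repeating a position, hence within $n^{5}$ rounds. Their strategy is also valid in CCCR, which gives $CT_{4}(G)\leq n+n^{5}$.
\end{proof}

\section{Related Work\label{sec05}}

The game and the equality of the two cop numbers are due to Konstantinidis and Kehagias \cite{KK}. They relate CCCR to concurrent reachability games \cite{AHK}, where one distinguishes \emph{sure} from \emph{almost sure} winning. Capture in polynomial expected time lies between the two. For a fixed number of cops, sure capture implies it, by the argument in the proof of Theorem \ref{thm:main}. Theorem \ref{thm:lower} separates it from almost sure capture on planar graphs.

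Sure capture amounts to the \emph{cheating robot} game of Huggan and Nowakowski \cite{HN}, in which the robber sees the cops' move in advance. The planar bounds of seven and four come from the work of Bradshaw and Hosseini \cite{BH} on surrounding a robber. They guard a shortest path with three cops in general, and with the two cops on either side of the shadow in bipartite graphs. The proof of Theorem \ref{thm:planar} uses the latter formation in arbitrary graphs and replaces the middle cop by one random move. This lowers the bound for polynomial expected time from seven cops to six.

The closest precedent for Theorem \ref{thm:lower} is due to Clarke, Dyer and Kellough \cite{CDK}. They show that three cops cannot capture a cheating robot on the icosahedron with every edge replaced by a 4-cycle. We owe to them the doubling of edges and the idea of counting the targets that one cop can cover. Their robber must know the cops' move, so the example gives no growing lower bound on expected time. Long lanes on the icosahedron would not suffice for our argument either, since a cop on a neighboring vertex covers three of the five targets. The new ingredients are the margin in (\ref{eq:sep}), which the graph $W$ is built to provide, and the random tie-breaking of Lemma \ref{lem:episode}.

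The use of an extra cop to keep the robber moving along subdivided edges comes from Joret, Kami\'{n}ski and Theis \cite{JKT}, who used it in TBCR. Exponential capture times were found by Isler and Karnad \cite{IK} for a cop with limited visibility; in CCCR the cops see every position. Three cops are also known to be insufficient on planar graphs when only one cop may move per turn \cite{GY}, and on planar digraphs \cite{LO}. In those games the cop number itself exceeds three. In CCCR it does not, and the failure appears only in the capture time.

\section{Concluding Remarks\label{sec06}}

We close with some questions that our methods leave open.

The first concerns the gap in Theorem \ref{thm:main}: is the efficient cop number of planar graphs 4, 5 or 6? The four-cop strategy of \cite{BH} uses bipartiteness to guard certain paths with a single cop. With odd cycles, the robber may be able to enter such a path along an edge which leaves his shadow unchanged, and that cop does not block this move.

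The other questions concern refinements of our bounds.

\begin{enumerate}
\item Our lower bound uses junctions of high degree. Do three cops capture in polynomial expected time on planar graphs of maximum degree 3?

\item Can the bound $CT_{6}(G)=O(n^{2})$ for planar graphs be improved to $O(n)$?

\item For which graphs $H$ is the extra cop of Theorem \ref{thm:sub} necessary? For fixed $H$ and $k$, can $CT_{k}(H^{(s)})$ grow faster than every polynomial in $s$ and yet be subexponential?
\end{enumerate}

\end{document}
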